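# PERFECTLY TRUTHFUL CALIBRATION UNDER PARTIALLY ORDERED FEEDBACK: TWO LONG ISOLATED STREAMS ARE NECESSARY AND SUFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A calibration measure can be perfectly truthful, complete, and sound when independent outcomes are forecast in one batch. It cannot be when each outcome is revealed before the next forecast. We find the exact boundary between these results. Partially order $T$ binary prediction rounds by which outcomes are visible to which forecasts, and let the probability of each outcome be an arbitrary function of the visible ones. We prove that a bounded, perfectly truthful, complete, and sound measure exists if and only if the order contains two mutually incomparable sets of rounds whose sizes tend to infinity. In this model no fixed feedback delay or batch size helps, and every diverging one does. The impossibility needs no continuity or symmetry. The construction applies in particular to two independent streams of length $n$, each with arbitrary internal dependence and each forecast from its own past only. It uses only realized forecasts and gives honest forecasts expected error $O(1/n)$. On every transcript it equals $s_1s_2/n$ up to $O(\sqrt{n\log n})$, where $s_1,s_2$ are the smooth calibration errors of the streams. It detects a bias of order $\sqrt{(\log n)/n}$ present in both streams. This order is optimal for perfectly truthful measures with an inverse-polynomial detection margin.

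## 1 INTRODUCTION

A forecaster who is judged by a calibration measure will try to make that measure small. Haghtalab et al. (2024) observed that standard measures then reward false reports, and they studied three requirements. *Truthfulness* asks that the true conditional probabilities minimize expected error. *Completeness* asks that correct forecasts have sublinear error. *Soundness* asks that systematically wrong forecasts have linear error.

Two extreme cases are understood. For a batch of independent outcomes, Hartline et al. (2026) met all three requirements exactly. For one sequence with immediate feedback, Dewasurendra (2026) and Gokul et al. (2026) proved that this is impossible. Dewasurendra also gave a positive result for an evaluator who sees the forecasts at all unrealized histories. That score tests only the expected total count.

Many evaluations fall between the extremes. Labels arrive late or in groups, and a sequence model is run separately on several test sequences. The known results do not say whether a delay of one round removes the obstruction. Nor do they say whether two dependent sequences behave like one sequence or like a batch.

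We answer these questions for every partially ordered feedback pattern. Write $w\prec v$ if the outcome of round $w$ is visible when round $v$ is forecast. Both the true probability and the report at $v$ may be any functions of the visible outcomes, and depend on nothing else. A chain is the sequential model and an antichain is the batch model. Call two disjoint sets of rounds *isolated* if no round in either set sees an outcome in the other.

**Theorem 1 (Informal).** *In this model, a bounded, perfectly truthful, complete, and sound calibration measure exists if and only if there are two isolated sets of rounds whose sizes both tend to infinity.*

The construction runs a betting account in each isolated set. Each account starts almost empty, never becomes negative, and ends close to the smooth calibration error of its set. The measure multiplies the two profits. Under honest reports each profit has mean zero, whatever happens in the other set, so manipulating one account alone is useless. A coordinated lie could give the two expected profits opposite signs. An account has almost nothing to lose, however, and a vanishing multiple of the Brier score outweighs this gain exactly.

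The converse is not a direct consequence of the sequential theorems. They work at points where every later round sees every earlier outcome, and a delay of one round destroys all such points. We recreate them at random. A fair coin is a mixture of a slightly biased coin and a rare correction. A slightly biased report is therefore honest on most small groups of rounds, and averaging over these groups cuts the order into consecutive blocks. An induction on the amount of concurrency controls the blocks.

**Contributions.** For binary outcomes in the model above, we prove the following.

- A characterization of all feedback orders that admit a perfectly truthful, complete, and sound measure (Theorem 4). It is the same under the completeness and soundness axioms of Haghtalab et al. and those of Gokul et al.
- A perfectly truthful measure for two isolated streams that tracks the product of their smooth calibration errors on every transcript (Theorem 11).
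- A matching $\sqrt{(\log n)/n}$ limit on the bias that two streams can reveal with an inverse-polynomial margin (Theorem 12).
- A second threshold. A truthful measure with uniformly sublinear honest error can dominate the normalized squared smooth calibration error of the *whole* transcript exactly when the longest chain has length $o(T)$ (Proposition 13).

## 2 RELATED WORK

**Truthful calibration.** Haghtalab et al. (2024) obtained sequential truthfulness up to a constant factor, and Qiao & Zhao (2025) studied its conflict with decision-theoretic guarantees. Hartline et al. (2026) obtained exact truthfulness in a batch from the additivity of variance.

Our starting point is Dewasurendra (2026), who showed that on a chain the honest error of a truthful measure is additive over the forecast tree. Theorem 5 extends that factorization to any cut of a partial order. Independently, Gokul et al. (2026) proved impossibility on a chain, including an odds-ratio bound for constant reports that Lemma 14 adapts. Under their stronger completeness and soundness axioms they need truthfulness only for independent outcomes. Our converse, like Dewasurendra's, uses dependent outcomes. Gokul et al. also reach $(1+o(1))$-truthfulness by adding a small Brier term to a thresholded error. We borrow that term and use it to obtain exact truthfulness.

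| Result | Feedback order | Truthful, complete, and sound |
|---|---|---|
| Hartline et al. (2026) | antichain | possible |
| Dewasurendra (2026); Gokul et al. (2026) | chain | impossible |
| This work | two isolated chains of equal length | possible |
| This work | arbitrary | possible iff the isolation number diverges |

Table 1: Exact truthfulness when the evaluator sees only realized forecasts.

**Several observations.** Multiplying two independent estimates is a standard way to obtain a squared mean. It appears in multi-observation elicitation (Casalaina-Martin et al., 2017) and in unbiased kernel calibration estimators (Widmann et al., 2019). A plain product of signed residuals does not solve our problem. It can be very negative, and it rewards opposite biases in the two streams.

**Tools.** We use betting martingales (Shafer & Vovk, 2001), follow-the-regularized-leader (Shalev-Shwartz, 2012), and an envelope argument (Milgrom & Segal, 2002). The random cuts are in the spirit of the splitting technique of Nummelin (1978). Our schedules are interval suborders, as studied by Habib & Möhring (1994). The versions we need are proved below.

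## 3 SETUP

Let $(V,\prec)$ be a partially ordered set of $T$ rounds. For sets, $D\prec U$ means that $w\prec v$ for all $w\in D$ and $v\in U$. A *strategy* $A$ gives each round $v$ a probability $a_v(x)$ that depends only on $(x_w)_{w\prec v}$. It produces the reports $A(x)=(a_v(x))_{v\in V}$ and defines the law

$$P_A(x)=\prod_{v\in V}a_v(x)^{x_v}(1-a_v(x))^{1-x_v}.$$

Under $P_A$, the number $a_v$ is the conditional probability of $X_v=1$ given the visible outcomes. Thus $A$ is the honest strategy for $P_A$. On a chain every law has this form, and on an antichain exactly the product laws do. We identify a vector $r\in[0,1]^V$ with a nonadaptive strategy, and a number with a constant vector.

A *score* is a bounded function $M:\{0,1\}^V\times[0,1]^V\to\mathbb R$. A *calibration measure* is a score with values in $[0,T]$. Put

$$\mathrm{err}(A,B)=\mathbb E_{X\sim P_A}M(X,B(X)).$$

Asymptotic statements concern a sequence of orders $V_T$ with $|V_T|=T$. A bound $\Omega(T)$ must hold for all large $T$. Logarithms are natural.

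**Definition 2 (Truthfulness, completeness, and soundness).** A score is *perfectly truthful*, or simply *truthful*, if $\mathrm{err}(A,A)\le\mathrm{err}(A,B)$ for all strategies $A,B$.

A family of measures is *product-complete* if $\mathrm{err}(\alpha,\alpha)=o(T)$ for each fixed $\alpha\in[0,1]$. It is *product-sound* if $\mathrm{err}(\alpha,\beta)=\Omega(T)$ for all fixed $\alpha\ne\beta$.

It is *distributionally complete and sound* if, whenever the pairs $(p_v,x_v)$ are i.i.d. from a fixed law, the expected error is $o(T)$ when $\mathbb E[x_v\mid p_v]=p_v$ almost surely and $\Omega(T)$ otherwise.

The product conditions are from Haghtalab et al. (2024), who also require $M(x,x)=0$ and $M(x,\mathbf 1-x)=\Omega(T)$. The distributional conditions are those used by Gokul et al. (2026).

**Definition 3 (Isolation).** Disjoint sets $S_1,S_2\subseteq V$ are *isolated* if no element of $S_1$ is comparable to an element of $S_2$. The *isolation number* $\iota(V)$ is the largest $n$ for which there are isolated sets with $|S_1|=|S_2|=n$.

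A chain has $\iota=0$, and two isolated chains of length $T/2$ have $\iota=T/2$. Consecutive batches of size $b$ have $\iota=\lfloor b/2\rfloor$. A delay $d<T$, where $s\prec t$ means $t-s>d$, has $d/2\le\iota\le2d$.

**Theorem 4 (Isolation dichotomy).** *For any sequence of orders $V_T$, the following are equivalent.*

1. *$\iota(V_T)\to\infty$.*
2. *Some family of calibration measures is perfectly truthful, product-complete, and product-sound.*
3. *Some family of calibration measures is perfectly truthful, is distributionally complete and sound, and satisfies $M(x,x)=0$, $\min_xM(x,\mathbf 1-x)=\Omega(T)$, and $\sup_A\mathrm{err}(A,A)=o(T)$.*

Statement 3 implies statement 2 by taking constant reports. Section 5 proves that 2 implies 1, and Section 6 proves that 1 implies 3.

The *smooth calibration error* (Kakade & Foster, 2008) is

$$\mathrm{smCE}(x,p)=\sup_{f\in\mathcal F}\sum_v f(p_v)(x_v-p_v),$$

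where $\mathcal F$ is the class of 1-Lipschitz functions from $[0,1]$ to $[-1,1]$. We also use Mirsky's theorem (Mirsky, 1971): an order whose longest chain has $h$ elements can be partitioned into $h$ antichains.

## 4 THE CUT DECOMPOSITION

Two operations preserve truthfulness.

*Normalization* replaces $M(x,p)$ by $M(x,p)-M(x,x)$. The subtracted term does not involve the reports. The result is nonnegative, by truthfulness for the deterministic law $P_x$.

*Averaging out* a set $F$ at $r\in[0,1]^F$ gives the score $(x,p)\mapsto\mathbb E_{Y\sim P_r}M((x,Y),(p,r))$ on the induced order $V\setminus F$. It is truthful because strategies on $V\setminus F$ extend to $V$ by the constants $r$. It is nonnegative if $M$ is.

Now suppose that $V=D\sqcup U$ with $D\prec U$. For outcomes $h$ and reports $r$ on $D$, define a score on $U$ by $M^{h,r}(y,p)=M((h,y),(r,p))$. For a strategy $\sigma$ on $U$, let

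$$\Phi(h,r,\sigma)=\mathbb E_{Y\sim P_\sigma}M^{h,r}(Y,\sigma(Y)).$$

**Theorem 5 (Cut decomposition).** *Let $M$ be truthful on $D\sqcup U$, where $D\prec U$. There is a nonnegative truthful score $\ell$ on $D$ such that, whenever $P_r(h)>0$, the score $M^{h,r}$ is truthful and*

$$\Phi(h,r,\sigma)=\ell(h,r)+\Phi(h,h,\sigma)\qquad\text{for every }\sigma.\tag{1}$$

Thus reports made before a cut cannot change the relative cost of two honest continuations. Appendix A proves this by differentiating the honest error in one coordinate of $r$. The honest error is automatically Lipschitz in that coordinate, so Equation (1) has no exceptional reports.

We will charge the cost of a wrong report to the value of learning outcomes in advance. For $r\in[0,1]^V$ and $S\subseteq V$, define

$$I_r(S)=\mathbb E_{X\sim P_r}\big[M(X,r)-M(X,(X_S,r_{V\setminus S}))\big].$$

**Lemma 6 (Value of information).** *Let $M$ be nonnegative and truthful.*

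*(a) If $S\subseteq S'$, then $0\le I_r(S)\le I_r(S')\le\mathrm{err}(r,r)$.*

*(b) If $S\prec S'$, then $I_r(S\cup S')=I_r(S)+I_r(S')$.*

*(c) If $r=q$ outside $S$ and $P_r\le\kappa P_q$ pointwise, then $I_r(S)\le\kappa I_q(S)$.*

*(d) Let $V=D\sqcup B\sqcup U$ with $D\prec B\prec U$, and fix $r\in[0,1]^B$. For $d\in[0,1]^D$ with $P_d(h)>0$ and $u\in[0,1]^U$, the quantity*

$$J(h,d,u)=\mathbb E_{Y\sim P_r,\,Y'\sim P_u}\big[M((h,Y,Y'),(d,r,u))-M((h,Y,Y'),(d,Y,u))\big]$$

*depends on neither $d$ nor $u$.*

The proof is also in Appendix A.

## 5 BOUNDED ISOLATION CONTRADICTS SOUNDNESS

A *schedule* gives each round a nonempty finite interval of integers, so that $w\prec v$ whenever the interval of $w$ lies entirely to the left of the interval of $v$. Its *width* is the largest number of intervals that share a point.

**Lemma 7 (Narrow schedules).** *If $\iota(V)\le m$, then $V$ has a schedule of width at most $1+m(2m+1)^2$.*

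Appendix B gives the construction. Intervals may be very long, since one round can be incomparable to all the others.

**Theorem 8 (Bounded-width comparison).** *Suppose that $V$ has a schedule of width at most $k$, where $k\ge1$. If $M$ is nonnegative and truthful and $|\beta-\frac12|\le\varepsilon_k:=1/(100k3^k)$, then*

$$\mathrm{err}(\tfrac12,\beta)\le5^k\,\mathrm{err}(\tfrac12,\tfrac12).$$

*Proof.* We induct on $k$, starting from width zero, where the order is empty and the two errors are equal. Assume $\beta\ne\frac12$ and write $H=\mathrm{err}(\frac12,\frac12)$.

*Step 1: gates.* Let $\tau_1$ be the first integer covered by an interval. Given $\tau_i$, let the *gate* $G_i$ consist of the rounds whose intervals contain $\tau_i$. Let $\tau_{i+1}$ be the first covered integer to the right of all intervals of $G_i$. This produces disjoint gates $G_1,\dots,G_N$, each of size at most $k$. Set $\tau_0=-\infty$, $\tau_{N+1}=+\infty$, and $G_0=G_{N+1}=\varnothing$.

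Every covered integer lies in the interval of some gate round. Hence the set $Z$ of rounds outside the gates has a schedule of width at most $k-1$.

For $i<j$, let $D_i$, $B_{ij}$, and $U_j$ be the rounds whose intervals lie left of $\tau_i$, strictly between $\tau_i$ and $\tau_j$, and right of $\tau_j$. They partition $V\setminus(G_i\cup G_j)$, and $D_i\prec B_{ij}\prec U_j$. Put $B^+_{ij}=G_i\cup B_{ij}\cup G_j$. Then

$$B^+_{ij}\prec B^+_{i'j'}\qquad\text{whenever }i'\ge j+2,\tag{2}$$

because $\tau_{j+1}$ separates their intervals.

*Step 2: random cuts.* Let $\kappa=(1+2|\beta-\frac12|)^k$ and $\eta=1-1/\kappa$. On each gate $P_\beta\le\kappa P_{1/2}$, so on $G_i$ we can write

$$P_{1/2}=(1-\eta)P_\beta+\eta\nu_i$$

for some law $\nu_i$. Independently declare each of $G_1,\dots,G_N$ *clean* with probability $1-\eta$, and *dirty* otherwise. Draw its outcomes from $P_\beta$ if it is clean and from $\nu_i$ if it is dirty. Draw fair outcomes on $Z$. The resulting $X$ is uniform. The two empty gates count as clean.

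Let $\mathcal E_{ij}$ be the event that $G_i$ and $G_j$ are consecutive clean gates. On this event call $B_{ij}$ a *block*. Writing $s=j-i-1$, we have $\Pr(\mathcal E_{ij})\le\eta^s$.

Start with the report vector that equals $\beta$ on the clean gates and $X$ elsewhere. Given the clean gates and the outcomes outside them, this vector is honest. Its conditional expected error is therefore at most that of the report $\frac12$, so its overall expected error is at most $H$. Now switch the blocks to the report $\beta$, one at a time from left to right. The final report vector is constantly $\beta$. It remains to bound the expected cost of each switch.

*Step 3: one block.* Condition on a set of clean gates for which $\mathcal E_{ij}$ holds, on $X_{D_i}=h$, and on the outcomes in all later blocks. Let $u\in[0,1]^{U_j}$ equal those outcomes on the later blocks and $\beta$ on the clean gates. During the switch the reports on $D_i\cup G_i\cup G_j$ are $\beta$, the reports on $U_j$ are $u$, and $X_{U_j}\sim P_u$.

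Average out $G_i\cup G_j$ at $\beta$, and call the result $\overline M$. By Theorem 5, $\overline M^{h,\beta}$ is truthful on $B_{ij}\cup U_j$. Average out $U_j$ at $u$ and normalize. This gives a nonnegative truthful score $M'$ on $B_{ij}$, and the conditional cost of the switch is $\mathbb E M'(X_{B_{ij}},\beta)$.

Let $r\in[0,1]^V$ equal $\beta$ on $G_i,\dots,G_j$ and $\frac12$ elsewhere. We use the same letter for its restriction to $B_{ij}$. The block contains $s$ dirty gates, and $P_\beta\ge3^{-k}$ on each gate. So the conditional law of $X_{B_{ij}}$ is at most $3^{ks}P_r$. Averaging the dirty gates out of $M'$ at $\beta$ leaves a nonnegative truthful score on a subset of $Z$, to which the induction hypothesis applies. Thus

$$\mathbb E M'(X_{B_{ij}},\beta)\le3^{ks}\,\mathbb E_{Y\sim P_r}M'(Y,\beta)\le3^{ks}5^{k-1}\,\mathbb E_{Y\sim P_r}M'(Y,r).$$

The last expectation is $J(h,\beta,u)$ for the score $\overline M$. By Lemma 6(d), it equals $J(h,\frac12,\frac12)$, which does not depend on which other gates are clean. Given only $\mathcal E_{ij}$, the history $h$ is uniform, so this quantity has mean $I_r(B_{ij})$. Lemma 6(a) and (c) give

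$$I_r(B_{ij})\le I_r(B^+_{ij})\le\kappa^{s+2}I_{1/2}(B^+_{ij}).$$

*Step 4: summation.* Fix $s$ and group the indices $i$ by their residue modulo $s+3$. By Equation (2) and Lemma 6(a) and (b), the values $I_{1/2}(B^+_{i,i+s+1})$ in one group sum to at most $H$. Therefore

$$\mathrm{err}(\tfrac12,\beta)\le H+5^{k-1}H\,\kappa^2\sum_{s\ge0}(s+3)(3^k\eta\kappa)^s.$$

We have $\eta\le\log\kappa\le2k\varepsilon_k=3^{-k}/50$. Hence $\kappa<1.01$ and $3^k\eta\kappa<1/40$. Since $s+3\le3(s+1)$, the coefficient of $5^{k-1}H$ is at most $3\kappa^2(40/39)^2<4$. Finally, $1+4\cdot5^{k-1}\le5^k$. □

*Proof that 2 implies 1 in Theorem 4.* Suppose that $\iota(V_T)\le m$ for infinitely many $T$. Take $k=1+m(2m+1)^2$ and $\beta=\frac12+\varepsilon_k$. Along these horizons, Lemma 7, Theorem 8, and product completeness give $\mathrm{err}(\frac12,\beta)=o(T)$. This violates product soundness. □

## 6 TWO ISOLATED STREAMS RESTORE POSSIBILITY

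Fix $n\ge4$ and put $\pi=n^{-2}$. We first turn smooth calibration error into the profit of an account that can lose at most $\pi$.

**Lemma 9 (Tracking account).** *There is a deterministic rule that chooses a stake $\xi_t$ from $(x_{<t},p_{\le t})$ such that, on every transcript of length $n$, the account*

$$W_0=\pi,\qquad W_t=W_{t-1}+\xi_t(x_t-p_t)$$

*satisfies $W_t\ge0$ and $\xi_t^2\le W_{t-1}$. Its profit $R=W_n-\pi$ satisfies*

$$|R|\le n,\qquad|R-\mathrm{smCE}(x,p)|\le10\sqrt{n\log n}.\tag{3}$$

The rule learns a Lipschitz test function online. It bets in proportion to its wealth while the wealth is small, and at full scale otherwise. Appendix C gives the details.

The next lemma is the source of exact truthfulness. A negative product of expected profits is of second order in the misreport, with a very small coefficient.

**Lemma 10 (Product inequality).** *For $i=1,2$, run the account on a random transcript. Suppose that, for some filtration $(\mathcal G_t)$, the outcome $x_t$ is $\mathcal G_t$-measurable and the report $p_t$ is $\mathcal G_{t-1}$-measurable. Let $q_t=\mathbb E[x_t\mid\mathcal G_{t-1}]$. Write $\mu_i=\mathbb ER$ and $e_i=\mathbb E\sum_t(q_t-p_t)^2$ for transcript $i$. Then $\mu_i=0$ if $e_i=0$, and*

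$$\mu_1\mu_2\ge-2\pi n(e_1+e_2).$$

*Proof.* Consider one transcript, and put $\gamma=ne$ and $a=\max_{0\le t\le n}\mathbb EW_t$. Cauchy–Schwarz and $\xi_s^2\le W_{s-1}$ give

$$|\mathbb EW_t-\pi|=\Big|\mathbb E\sum_{s\le t}\xi_s(q_s-p_s)\Big|\le\sqrt{a\gamma}.$$

Thus $a\le\pi+\sqrt{a\gamma}$, which implies $\sqrt a\le\sqrt\pi+\sqrt\gamma$. It follows that $|\mu|\le\sqrt{\pi\gamma}+\gamma$. Also $\mu\ge-\pi$, since $W_n\ge0$.

Only opposite signs need attention, so suppose that $\mu_1<0<\mu_2$. Then

$$|\mu_1|\le\min\{\pi,\sqrt{\pi\gamma_1}+\gamma_1\}\le2\sqrt{\pi\gamma_1},$$

as the cases $\gamma_1\le\pi$ and $\gamma_1>\pi$ show. Therefore

$$|\mu_1|\mu_2\le2\sqrt{\pi\gamma_1}\sqrt{\pi\gamma_2}+\pi\gamma_2\le2\pi(\gamma_1+\gamma_2).\qquad\square$$

**Theorem 11 (Two-stream measure).** *Let $S_1,S_2$ be isolated sets of size $n\ge4$ in any order $V$. Run the account on each set, following a fixed linear extension of $V$, and call the profits $R_1,R_2$. Define*

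$$M(x,p)=\frac{R_1R_2}{n}+\frac3{n^2}\sum_{v\in S_1\cup S_2}(x_v-p_v)^2.\tag{4}$$

*(a) $M$ is perfectly truthful. More strongly, for all strategies $A=(a_v)$ and $B=(b_v)$,*

$$\mathrm{err}(A,B)-\mathrm{err}(A,A)\ge\frac1{n^2}\,\mathbb E_{P_A}\sum_{v\in S_1\cup S_2}(a_v(X)-b_v(X))^2.$$

*(b) $0\le M\le2n$, $M(x,x)=0$, and $\mathrm{err}(A,A)\le2/n$ for every $A$.*

*(c) If $s_i$ is the smooth calibration error on $S_i$, then every transcript satisfies*

$$|M(x,p)-s_1s_2/n|\le21\sqrt{n\log n}.$$

*Proof.* Let $\overline S_i$ consist of $S_i$ and all its predecessors. Put $C=\overline S_1\cap\overline S_2$ and $E_i=\overline S_i\setminus C$. Isolation gives $S_i\subseteq E_i$. All predecessors of $C$ lie in $C$, and all predecessors of $E_i$ lie in $C\cup E_i$. By the product formula for $P_A$, the vectors $X_{E_1}$ and $X_{E_2}$ are independent given $X_C$. The reports on $S_i$ depend only on $X_C$ and $X_{E_i}$. Hence $R_1$ and $R_2$ are independent given $X_C$, for every strategy $B$.

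Condition on $X_C$ and reveal $E_i$ along the linear extension. Lemma 10 applies, with $q_t$ given by $A$ and $p_t$ by $B$. The product term has conditional mean $\mu_1\mu_2/n$ under $B$ and zero under honest reports. The conditional mean of the Brier sum exceeds its honest value by $e_1+e_2$. So the conditional excess error is

$$\mu_1\mu_2/n+3\pi(e_1+e_2)\ge\pi(e_1+e_2).$$

Averaging over $X_C$ proves (a).

When $p=x$ neither account moves, so $M(x,x)=0$. Truthfulness for deterministic laws then gives $M\ge0$. Also $M\le n+6/n\le2n$. The honest error is at most $3\pi\cdot2n/4\le2/n$. This proves (b).

By Equation (3) and $0\le s_i\le n$, we have $|R_1R_2-s_1s_2|/n\le20\sqrt{n\log n}$. The Brier term is at most $6/n\le\sqrt{n\log n}$. This proves (c). □

For example, run one sequential forecaster separately on two independent samples of an arbitrary process. Then Equation (4) has expectation $(\mathbb E\,\mathrm{smCE})^2/n\pm O(\sqrt{n\log n})$, and honest forecasting minimizes it exactly.

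*Proof that 1 implies 3 in Theorem 4.* Take $n=\iota(V_T)$ and multiply Equation (4) by $T/(2n)$. Use the zero measure at the finitely many horizons with $n<4$. The result is truthful, takes values in $[0,T]$, vanishes at $p=x$, and has honest error at most $T/n^2=o(T)$.

If $p=\mathbf 1-x$, the test function $f(p)=\frac12-p$ gives $s_i\ge n/2$. By part (c), the error is at least $(1/8-o(1))T$.

Now let the pairs $(p_v,x_v)$ be i.i.d. If their law is calibrated, then $R_1,R_2$ are independent with mean zero, and the expected error is at most $3T/n^2$. Otherwise, since Lipschitz functions are dense in $L^1$ of the law of $p_v$, some $f\in\mathcal F$ has $c:=\mathbb E f(p_v)(x_v-p_v)>0$. Then $\mathbb Es_i\ge cn$. Independence and part (c) give expected error at least $(c^2/2-o(1))T$. □

## 7 WHAT ISOLATION CANNOT DETECT

Let $V$ consist of two isolated chains of length $n$. If $|\alpha-\beta|\ge11\sqrt{(\log n)/n}$, then Equation (3) gives $\mathbb ER_i\ge\sqrt{n\log n}$ when the truth is $\alpha$ and the report is $\beta$. The measure in Equation (4) therefore has $\mathrm{err}(\alpha,\beta)\ge\log n$, against honest errors of at most $2/n$. In a batch, any bias much larger than $1/\sqrt n$ is detectable. The extra logarithm for two streams is necessary in the following sense.

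**Theorem 12 (Optimal resolution).** *For every $K>0$ there is $c>0$ such that the following holds for all sufficiently large $n$. Every perfectly truthful calibration measure on two isolated chains of length $n$ satisfies, for $0\le\delta\le c\sqrt{(\log n)/n}$,*

$$\mathrm{err}(\tfrac12+\delta,\tfrac12)\le2\sup_A\mathrm{err}(A,A)+n^{-K}.$$

The proof, in Appendix D, writes the fair law as a mixture that gives weight $n^{-1/4}$ to a truncated biased law. It then applies the one-chain comparison in each stream.

Equation (4) is of order $n$ only if both streams are miscalibrated. A restriction of this kind is also unavoidable, because errors confined to one chain cannot always be detected.

**Proposition 13 (Covering the whole transcript).** *There is a perfectly truthful family of calibration measures with $\sup_A\mathrm{err}(A,A)=o(T)$ and $M\ge c\,\mathrm{smCE}^2/T$ on every transcript, for some constant $c>0$, if and only if the longest chain in $V_T$ has length $o(T)$.*

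Appendix E derives this from the one-chain comparison and the batch measure of Hartline et al. (2026).

## 8 DISCUSSION

Dependence and adaptivity do not by themselves prevent perfect truthfulness. Both may be unrestricted inside each of two streams. The evaluator needs two growing bodies of evidence, each hidden from the forecasts that produce the other. Without them, some fixed wrong report costs at most a constant times the honest error at infinitely many horizons.

The results rely on the model of Section 3. As in the batch setting, outcomes have no correlation beyond what the visible past explains, and the evaluator must be able to enforce isolation. We have not treated hidden dependence between streams or more than two outcomes. The constants in Lemma 7 and Theorem 8 are not optimized, and the best separation at a given isolation number remains open. It also remains open whether, under the distributional axioms, the converse holds when truthfulness is required only for independent outcomes.

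## A PROOF OF THE CUT DECOMPOSITION

**Proof of Theorem 5.** Let the true strategy be $r$ on $D$ and $\sigma$ on $U$. Every round of $U$ sees $X_D$, so the forecaster may deviate on $U$ only when $X_D=h$. If $P_r(h)>0$, truthfulness of $M$ against these deviations is truthfulness of $M^{h,r}$.

Fix $h$ and two strategies $\sigma,\sigma'$ on $U$. We show that $K(r)=\Phi(h,r,\sigma)-\Phi(h,r,\sigma')$ is constant on $\{r:P_r(h)>0\}$. Let $r(s)$ be such a vector with one chosen coordinate replaced by $s$. Let $A_s$ use $r(s)$ on $D$, followed by $\sigma$ if $X_D=h$ and by $\sigma'$ otherwise. Let $A'_s$ use $r(s)$ on $D$, always followed by $\sigma'$.

The error $\mathrm{err}(A_s,A_t)$ is affine in $s$. Its slope $f(t)$ is bounded because $M$ is bounded. By truthfulness,

$$F(s):=\mathrm{err}(A_s,A_s)=\min_t\mathrm{err}(A_s,A_t).$$

Hence $F$ is Lipschitz and concave, and $f(s)$ is a supergradient at $s$. So $F'=f$ almost everywhere. Define $\widetilde F$ and $\widetilde f$ in the same way from $A'_s$.

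Put $w(s)=P_{r(s)}(h)$, an affine function. The two families differ only after $h$, so

$$\mathrm{err}(A_s,A_t)-\mathrm{err}(A'_s,A'_t)=w(s)K(r(t)).$$

Writing $K$ for $K(r(s))$, we get $F-\widetilde F=wK$ and $f-\widetilde f=w'K$. On the interval where $w>0$, the first identity shows that $K$ is locally Lipschitz. The two identities together give $(wK)'=w'K$, and so $K'=0$, almost everywhere. Thus $K$ is constant on this interval. Moving the coordinates of $r$ to those of $h$ one at a time gives $K(r)=K(h)$.

It follows that $\Phi(h,r,\sigma)-\Phi(h,h,\sigma)$ does not depend on $\sigma$. Taking $\sigma=\mathbf 0$ gives Equation (1) with

$$\ell(h,r)=M((h,\mathbf 0),(r,\mathbf 0))-M((h,\mathbf 0),(h,\mathbf 0)).$$

This score comes from averaging out $U$ at $\mathbf 0$ and normalizing. It is therefore truthful and nonnegative. □

**Proof of Lemma 6.** (a) Given $X_{S'}$, the vector $(X_{S'},r_{V\setminus S'})$ is honest, so it does at least as well as $(X_S,r_{V\setminus S})$. This is monotonicity. Also $I_r(\varnothing)=0$, and $M\ge0$ gives the upper bound.

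(b) Average out all other rounds at $r$ and apply Theorem 5 to $S\prec S'$. The continuation $r_{S'}$ gives $I_r(S)=\mathbb E\,\ell(X_S,r_S)$. The deterministic continuations $X_{S'}$ give $I_r(S\cup S')-I_r(S')=\mathbb E\,\ell(X_S,r_S)$.

(c) Average out $V\setminus S$ at the common value of $r$ and $q$, and normalize. For the resulting nonnegative truthful score,

$$I_r(S)=\mathrm{err}(r_S,r_S)\le\mathrm{err}(r_S,q_S)\le\kappa\,\mathrm{err}(q_S,q_S)=\kappa I_q(S).$$

(d) If $B$ is empty, then $J=0$. Otherwise $D\prec B\cup U$, and for this cut

$$J(h,d,u)=\Phi(h,d,(r,u))-\mathbb E_Y\Phi(h,d,(Y,u)).$$

The term $\ell(h,d)$ of Equation (1) cancels, so $J$ does not depend on $d$. Next apply Theorem 5 to the truthful score $M^{h,d}$ and the cut $B\prec U$, and call the resulting score on $B$ $\ell'$. Then $J=\mathbb E_Y\ell'(Y,r)$, which does not depend on $u$. □

## B PROOF OF THE SCHEDULE BOUND

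Suppose that $\iota(V)\le m$. Every antichain has at most $2m+1$ elements, since a larger one contains two isolated sets of size $m+1$.

Let ${\uparrow}v=\{y:y\succeq v\}$. List the rounds as $v_1,\dots,v_T$ in nonincreasing order of $|{\uparrow}v|$. This is a linear extension. Give $v_t$ the interval $\{s,\dots,t\}$, where $s\le t$ is the first index with $v_s\not\prec v_t$. If the interval of $v_j$ lies to the left of this one, then $j<s$ and so $v_j\prec v_t$. Thus we have a schedule.

Fix $v$, and let $L_v$ be the set of rounds listed after $v$ and incomparable to it. Take a chain $w_1\prec\dots\prec w_l$ in $L_v$. It lies in ${\uparrow}w_1\setminus{\uparrow}v$. Since $|{\uparrow}v|\ge|{\uparrow}w_1|$, the set $S={\uparrow}v\setminus{\uparrow}w_1$ has at least $l$ elements. It is isolated from the chain: for $y\in S$, the relation $y\succeq w_j$ would give $y\in{\uparrow}w_1$, and $y\preceq w_j$ would give $v\preceq w_j$. Hence $l\le m$. Mirsky's theorem now gives $|L_v|\le m(2m+1)$.

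Suppose that the interval of $w\ne v_t$ contains $t$. Then $w$ is listed after $v_t$ and is not above all of $\{v_1,\dots,v_t\}$. So it is not above some maximal element $v$ of this set, which means that $w\in L_v$. There are at most $2m+1$ maximal elements. The width is therefore at most $1+m(2m+1)^2$. □

## C CONSTRUCTION OF THE TRACKING ACCOUNT

Write $s=\mathrm{smCE}(x,p)\in[0,n]$.

**Learning the test function.** Consider the Hilbert space of absolutely continuous functions on $[0,1]$ with finite norm $\|f\|^2=f(1)^2+\int_0^1f'^2$. Since $f(p)=f(1)-\int_p^1f'$, evaluation at $p$ is the inner product with a vector $k_p$ satisfying $\|k_p\|^2\le2$. The class $\mathcal F$ is closed and convex, and $\|f\|^2\le2$ on it. Define

$$\Psi(z)=\max_{f\in\mathcal F}\Big\{\langle f,z\rangle-\tfrac{\sqrt n}{2}\|f\|^2\Big\}.$$

The maximizer $f_z$ is the projection of $z/\sqrt n$ onto $\mathcal F$. By strong concavity, the objective at any $f\in\mathcal F$ is at most $\Psi(z)-\frac{\sqrt n}{2}\|f-f_z\|^2$. Consequently, for every vector $y$,

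$$0\le\Psi(z+y)-\Psi(z)-\langle f_z,y\rangle\le\frac{\|y\|^2}{2\sqrt n}.\tag{5}$$

Put $z_t=\sum_{j\le t}(x_j-p_j)k_{p_j}$ and $f_t=f_{z_{t-1}}$. We have $\Psi(0)=0$ and $s-\sqrt n\le\Psi(z_n)\le s$. Summing Equation (5) shows that $\Sigma=\sum_tf_t(p_t)(x_t-p_t)$ satisfies

$$s-2\sqrt n\le\Sigma\le s.\tag{6}$$

**Keeping the account positive.** Let $b=2\sqrt{n/\log n}$, so that $2\le b\le n$ for $n\ge4$. Use the stake

$$\xi_t=\min\{1,W_{t-1}/b\}\,f_t(p_t).$$

Each step changes the wealth by at most $W_{t-1}/b\le W_{t-1}/2$, so the wealth stays positive. Also $\xi_t^2\le W_{t-1}/b\le W_{t-1}$.

Define $g(w)=b\log(w/b)$ for $0<w\le b$, and $g(w)=w-b$ for $w\ge b$. This function is concave and continuously differentiable, with $g(w)\le w$ and $g'(w)\min\{1,w/b\}=1$. On $[w/2,\infty)$ its derivative is Lipschitz with constant $4b/w^2$. A step of size at most $w/b$ from $w$ therefore has Taylor remainder in $[-2/b,0]$. Summing over the steps gives

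$$\Sigma-2n/b\le g(W_n)-g(\pi)\le\Sigma.\tag{7}$$

Since $e\le b/\pi\le n^3$, we have $-3b\log n\le g(\pi)\le-b$. If $W_n>b$, Equations (6) and (7) give $W_n-b\le s-b$. Hence $W_n\le\max\{b,s\}\le n$. In the other direction,

$$W_n\ge g(W_n)\ge s-2\sqrt n-2n/b-3b\log n\ge s-9\sqrt{n\log n}.$$

As $b\le2\sqrt{n\log n}$ and $\pi\le1$, Equation (3) follows. □

## D PROOF OF THE RESOLUTION BOUND

We need the one-chain comparison of Dewasurendra (2026) and Gokul et al. (2026), in a form that allows an adaptive true law.

**Lemma 14 (Chain comparison).** *Let $M$ be nonnegative and truthful on a chain. Suppose that all probabilities of $A$ lie within $\delta<\frac12$ of $\frac12$. Then $\mathrm{err}(A,\frac12)\le\rho\,\mathrm{err}(A,A)$, where $\rho=(1+2\delta)/(1-2\delta)$.*

*Proof.* Induct on the length, the empty chain being trivial. Apply Theorem 5 after the first round, whose true probability is $a$. Since $\ell$ is nonnegative and truthful,

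$$\mathbb E_{h\sim P_a}\ell(h,\tfrac12)\le(1+2\delta)\,\mathbb E_{P_{1/2}}\ell(h,\tfrac12)\le(1+2\delta)\,\mathbb E_{P_{1/2}}\ell(h,a)\le\rho\,\mathbb E_{P_a}\ell(h,a).$$

The score $M^{h,1/2}-\ell(h,\frac12)$ is truthful, with honest errors $\Phi(h,h,\sigma)\ge0$. Taking $\sigma$ deterministic shows that it is nonnegative. Let $A_h$ be the continuation of $A$ after $h$. By induction, the expected value of this score under $A_h$ at the report $\frac12$ is at most $\rho\,\Phi(h,h,A_h)$. Adding the two bounds and using Equation (1) finishes the proof. □

**Proof of Theorem 12.** Put $\alpha=\frac12+\delta$, $\theta=n^{-1/4}$, and $H^*=\sup_A\mathrm{err}(A,A)$. Let $\rho$ be as in Lemma 14.

*A mixture on the first chain.* Let $Q_0$ be the fair law, and let $\Lambda_t$ be the likelihood ratio of $P_\alpha$ to $Q_0$ after $t$ outcomes. Let $Q_+$ use probability $\alpha$ until $\Lambda_t$ first exceeds $1/(4\theta)$, and $\frac12$ afterwards. For large $n$, its likelihood ratio $\widetilde\Lambda_t$ to $Q_0$ never exceeds $1/(2\theta)$. Hence

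$$Q_0=\theta Q_++(1-\theta)Q_-$$

for a law $Q_-$. The conditional probability of a one under $Q_-$ is $\frac12-\delta\theta\widetilde\Lambda_t/(1-\theta\widetilde\Lambda_t)$ before the stopping time and $\frac12$ afterwards. So all conditional probabilities of $Q_+$ and $Q_-$ lie within $\delta$ of $\frac12$.

*Comparing three errors.* Give the first chain a law $Q$ and the second the law $P_\alpha$. Let $L(Q)$ be the expected error when both chains report $\frac12$. Let $L'(Q)$ be the error when the first reports $\frac12$ and the second is honest. Let $H(Q)$ be the honest error. Then $L$ and $L'$ are linear in $Q$, $L\ge H$, and $L'(Q_0)=H(Q_0)$.

Averaging out the second chain at $\alpha$ and applying Lemma 14 gives $L'(Q_\pm)\le\rho H(Q_\pm)$. Averaging out the first chain at $\frac12$ gives $L(Q_0)\le\rho H(Q_0)$. Therefore

$$\begin{aligned}
\theta L(Q_+)&=L(Q_0)-(1-\theta)L(Q_-)\\
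&\le\rho H(Q_0)-\rho^{-1}(1-\theta)L'(Q_-)\\
&=(\rho-\rho^{-1})H(Q_0)+\rho^{-1}\theta L'(Q_+)\\
&\le(\rho-\rho^{-1}+\theta)H^*.
\end{aligned}$$

For large $n$ we have $\rho-\rho^{-1}=8\delta/(1-4\delta^2)\le\theta$. Thus $L(Q_+)\le2H^*$.

*Removing the truncation.* Take $j=4(K+3)$ and $c=1/(2j+2)$. Under $P_\alpha$ the process $\Lambda_t^j$ is a submartingale, and

$$\mathbb E\Lambda_n^j=\Big(\frac{(1+2\delta)^{j+1}+(1-2\delta)^{j+1}}2\Big)^n\le e^{2n\delta^2(j+1)^2}\le n.$$

By Doob's inequality, stopping occurs with probability at most $(4\theta)^jn=4^jn^{-K-2}$. This bounds the total variation distance between $P_\alpha$ and $Q_+$. Since $0\le M\le2n$, for large $n$ we obtain

$$\mathrm{err}(\alpha,\tfrac12)=L(P_\alpha)\le2H^*+n^{-K}.\qquad\square$$

## E PROOF OF THE WHOLE-TRANSCRIPT THRESHOLD

Suppose that for some $\lambda>0$, infinitely many $V_T$ contain a chain of length at least $\lambda T$. Let the outcomes be independent, with probability $\frac23$ on the chain and $\frac12$ elsewhere. Report $\frac12$ everywhere. Average out the other rounds at $\frac12$ and apply Lemma 14 with $\delta=\frac16$. The expected error is at most twice the honest error, hence $o(T)$. But $\mathbb E\,\mathrm{smCE}^2\ge(\lambda T/6)^2$, which contradicts $M\ge c\,\mathrm{smCE}^2/T$.

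Conversely, let the longest chain have $h=o(T)$ elements, and partition $V$ into nonempty antichains $L_1,\dots,L_h$. Following Hartline et al. (2026), use the two-bin features

$$\phi_p(y)=(\mathbf 1[p\le y],\mathbf 1[p>y]),\qquad y\in[0,1].$$

These are unit vectors in $L^2([0,1];\mathbb R^2)$. Define

$$z_i=\sum_{v\in L_i}(x_v-p_v)\phi_{p_v},\qquad M(x,p)=\sum_{i=1}^h\frac{\|z_i\|^2}{|L_i|}\in[0,T].$$

Condition on the outcomes of all predecessors of $L_i$. The reports $p_v$ and true probabilities $q_v$ on $L_i$ are then fixed, and its outcomes are independent. So

$$\mathbb E\|z_i\|^2=\Big\|\sum_{v\in L_i}(q_v-p_v)\phi_{p_v}\Big\|^2+\sum_{v\in L_i}q_v(1-q_v).$$

Honest reports minimize this expression, and the total honest error is at most $h/4$.

For $f\in\mathcal F$ we have $f(p)=\langle(f(1)-f',f(1)),\phi_p\rangle$, and the first vector has squared norm at most $5$. Cauchy–Schwarz gives $\mathrm{smCE}^2\le5\|\sum_iz_i\|^2\le5TM$. □
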